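# Exact Rejection of Small Wind Gusts by a Turning Quadrotor UAV with Blade Flapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a quadrotor with bounded rotor speeds can reject unpredictable gusts exactly. We use the quasi-static aerodynamic model of Bisheban and Lee, with minor corrections and with the rotor speeds as inputs. In its normal operating range, the convex hull of the attainable accelerations has dimension at most four at zero yaw rate, and dimension six at every other yaw rate. Consequently, for a slowly turning hover command and small initial errors, a switching controller on SE(3) drives the position and attitude errors to zero under all sufficiently small measurable gusts. In a known nonzero mean wind that admits regular hovering, the tolerable amplitude has the sharp order of the squared turn rate. Both turning and flapping are shown to be necessary. If the thrust axis is not a principal axis of inertia, the position can be held without switching in winds of small size and rate.

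## I. Introduction

A quadrotor unmanned aerial vehicle (UAV) that works outdoors must hold its position in wind. Its rotors are parallel, so it has to tilt before it can resist a lateral force, and a gust moves it in the meantime.

Wind changes the thrust and torque of each rotor, and it tilts the thrust through blade flapping [5]. Bisheban and Lee collect these effects in one model [1], [2]. They extend the geometric controller of [3] with neural networks, and state that the ultimate bound on the errors can be made arbitrarily small. Their analysis uses a simplified model without rotor limits, and the aerodynamic model is used for simulation.

Robust and learning controllers likewise give ultimate bounds [4], [8]. Other designs compensate a known rotor drag [6] or a measured disturbance force [7]. A direct lateral force is usually obtained by changing the hardware, with tilted rotors [9], [10], or with hinged blades driven by a modulated torque [12]. Alternatively, one controls a point away from the center of mass [11]. Spinning flight has been studied for vehicles that have lost rotors [13], [14].

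This paper asks whether the error at the center of mass of an unmodified quadrotor can be driven to zero within the rotor limits. The answer comes from a term in the model of [1]. When the vehicle yaws, its four hubs meet different relative winds, so the four thrusts flap in different directions. The rotor torque is also a nonlinear function of the thrust, so the two can be varied independently on average. Together, these effects actuate all six degrees of freedom. The closest earlier idea that we know of is [12], which requires special rotor hubs. Our tools are classical: dither [15], extremal aiming [16], and sliding modes [17].

The main contribution is that an arbitrarily slow turn permits exact rejection of all sufficiently small gusts, starting from small errors. Conversely, within a compact flight envelope, no causal controller achieves this if the yaw rate keeps returning to zero, or if the blades do not flap.

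These are statements about the model. The state is measured exactly, the flapping and the inflow are quasi-static, and the switching rate grows without bound except in Proposition 5. The guaranteed amplitudes should be expected to be very small for typical vehicles.

## II. Quadrotor Dynamics under Wind Disturbance

### A. Quadrotor Dynamics

Let $x,v\in\mathbb R^3$ be the position and velocity of the center of mass, $R\in\mathsf{SO}(3)$ the attitude, and $\Omega$ the body angular velocity. The third axis points downward, and $\hat ab=a\times b$. We write $a^\perp$ for the part of $a$ orthogonal to $e_3$, and call such vectors *lateral*. The rotors are located at $r_j=\ell_j+d_ve_3$, where $\ell_1=-\ell_3=d_he_1$ and $\ell_4=-\ell_2=d_he_2$.

For a wind $v_w$, the equations of motion are

$$\dot x=v,\quad m\dot v=mge_3+R(D+F),\quad \dot R=R\hat\Omega,\quad J\dot\Omega+\Omega\times J\Omega=M. \tag{1}$$

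Here $D=C_d\|V\|V$ is the drag, with $V=R^T(v_w-v)$, and $F,M$ are the force and moment of the rotors. We put $N=-e_3\cdot F$. The input is the vector of rotor speeds $\omega\in[\omega_-,\omega_+]^4$, where $\omega_->0$. The hover speed lies strictly between these limits.

### B. Effects of Wind Disturbance

The relative wind at rotor $j$ is $u_j=V-\Omega\times r_j$. With $\mu_x=\|u_j^\perp\|/(r_p\omega_j)$ and $\mu_z=e_3\cdot u_j/(r_p\omega_j)$, its thrust and torque are

$$T_j=\rho A_p(r_p\omega_j)^2C_T,\qquad Q_j=\rho A_pr_p(r_p\omega_j)^2C_Q,$$

$$C_T=k\Big[\theta_0\Big(\frac13+\frac{\mu_x^2}2\Big)-\frac{\lambda+\mu_z}2\Big]=2\lambda\sqrt{\mu_x^2+(\lambda+\mu_z)^2}, \tag{2}$$

$$C_Q=C_T(\lambda+\mu_z)+k_0(1+3\mu_x^2). \tag{3}$$

Here $\rho$ is the air density, $r_p$ and $A_p$ are the rotor radius and area, and $\theta_0$ is the blade pitch. The constants $k,k_0$ describe the lift and drag of the blades. Equation (2) determines the inflow ratio $\lambda$.

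Flapping turns the thrust to the direction $d_j=d(u_j^\perp)$, where

$$d(u)=\sin\alpha\,\frac{u}{\|u\|}-\cos\alpha\,e_3,\qquad \alpha=C_\alpha\|u\|.$$

With the hub stiffness $K_h\ge0$,

$$F=\sum_jT_jd_j,\qquad M=\sum_j\big[T_j\,r_j\times d_j+(-1)^{j+1}Q_jd_j-K_hC_\alpha\hat e_3u_j\big]. \tag{4}$$

The offset $d_v$ is arbitrary and $J$ is positive-definite. The remaining constants are positive unless stated otherwise.

We have changed two signs in [1], so that the hub velocity is subtracted from the wind and the thrust tilts downwind. The two changes cancel in the tilt caused by $\Omega$, which is the effect used here. We have also written the hub moment as a vector.

The *normal range* $\mathcal N$ is the open set of $(V,\Omega)$ for which every rotor, at every admissible speed, satisfies

$$\mu_x<1/2,\qquad -k\theta_0/3<\mu_z<2\theta_0/3,\qquad \alpha<\pi/4 .$$

In this range, (2) has a unique root with $\lambda>0$ and $\lambda+\mu_z>0$ (Appendix A). We always use that root.

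## III. Geometric Switching Controller

### A. Attainable Accelerations

For a given state and wind, let $\mathcal A\subset\mathbb R^6$ be the convex hull of the accelerations $(\dot v,\dot\Omega)$ produced by the admissible rotor speeds.

**Proposition 1.** Let $(V,\Omega)\in\mathcal N$. If $\Omega_3=0$, then $\mathcal A$ has dimension at most four. If $\Omega_3\ne0$, it has dimension six.

*Proof.* See Appendix B.

### B. Tracking Problem Formulation

Let $w(t)$ be a uniformly continuous nominal wind. A *gust of size $W$* is any measurable deviation with $\|v_w(t)-w(t)\|\le W$ for all $t$.

A *command* is a curve $(x_d,R_d)$ with $\dot R_d=R_d\hat\Omega_d$, whose acceleration $a_d=(\ddot x_d,\dot\Omega_d)$ is bounded and uniformly continuous. We require $(R_d^T(w-\dot x_d),\Omega_d)$ to stay in a compact subset of $\mathcal N$. The command has *margin* $\delta>0$ if the ball of radius $\delta$ about $a_d$ always lies in $\mathcal A$, evaluated at the commanded state and the nominal wind.

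Following [3], the tracking errors are

$$e_x=x-x_d,\quad e_v=v-\dot x_d,\quad \hat e_R=\tfrac12(R_d^TR-R^TR_d),\quad e_\Omega=\Omega-R^TR_d\Omega_d .$$

We set

$$E=\|e_x\|+\|e_v\|+\|R-R_d\|+\|e_\Omega\|,\qquad s=(e_v+e_x,\ e_\Omega+e_R).$$

### C. Controller Structure

Choose a finite grid in $[\omega_-,\omega_+]^4$ and numbers $\beta,\tau_0\in(0,1)$. Time is divided into cycles by $t_0=0$ and $t_{n+1}=t_n+\tau_n$, where $\tau_n=\tau_0e^{-t_n}$. Each cycle has two stages.

1. During the first $\beta\tau_n$, apply every grid point for an equal time, and record the difference quotient of $s$ that it produces.
2. For the rest of the cycle, apply the grid point whose quotient has the least inner product with $s(t_n)$.

This feedback uses neither the wind nor the equations of the vehicle. It switches finitely often on each bounded interval.

**Proposition 2.** Consider a command with margin $\delta$. There are $c,C>0$, depending only on the vehicle and the compact subset of $\mathcal N$, with the following property. If the mesh of the grid, $\beta$, $W$ and $E(0)$ are at most $c\delta$, and $\tau_0$ is sufficiently small, then

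$$E(t)\le C\big(E(0)+\tau_0/\delta\big)e^{-t/2} \tag{5}$$

for every gust of size $W$.

*Proof.* See Appendix C.

### D. Exact Gust Rejection

It remains to find commands with a margin. We say that a constant wind $w_0$ admits *regular hovering* if there is an attitude $R_0$ such that:

- for every heading $\psi$, rest at $R_\psi=R_0\exp(\psi\hat e_3)$ is an equilibrium in $\mathcal N$, with rotor speeds that are smooth and periodic in $\psi$ and strictly within the limits;
- $\partial(N,M)/\partial\omega$ is invertible at these equilibria;
- $C_\alpha e_3\cdot R_0^Tw_0>-1/2$.

Still air admits regular hovering. By the implicit function theorem, so does every sufficiently weak wind. The next result does not otherwise restrict the wind speed.

**Proposition 3.**

(i) *Maneuvers.* Consider a flight on $[0,T]$ in a continuous wind, with continuous rotor speeds strictly within the limits. Suppose that it stays in $\mathcal N$ and that $\Omega_3$ never vanishes. Then its position trajectory, together with some attitude command arbitrarily close to its attitude, has a positive margin on $[0,T]$.

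(ii) *Still air.* For each sufficiently small $\nu\neq0$, there is a constant attitude $\bar R$ near $I$ such that a constant $x_d$ and $R_d=\exp(\nu t\hat e_3)\bar R$ have a positive margin for $w=0$. If $e_3$ is an eigenvector of $J$, one can take $\bar R=I$.

(iii) *Steady wind.* Let $w_0\ne0$ admit regular hovering, and let $x_d$ be constant. For each sufficiently small $\nu\ne0$, there is a periodic attitude command with

$$\|R_d(t)-R_{\nu t}\|+\|\Omega_d(t)\|=O(\nu) \tag{6}$$

and margin at least a constant times $\nu^2$. Hence (5) holds for all gusts of size $c_1\nu^2$, for some $c_1>0$.

This order is sharp. For any command satisfying (6), there is a constant wind within $c_2\nu^2$ of $w_0$ in which no admissible input gives $E\to0$. The constant $c_2$ depends on the constant in (6), but not on $\nu$.

*Proof.* See Appendix D.

In (i), Proposition 2 gives arbitrarily small errors from $E(0)=0$, with the gust size and the rotor limits fixed. In (ii) and (iii), the errors converge to zero while the gust persists. The attitude command is computed from the model and the nominal wind, except when $\bar R=I$.

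### E. Necessity of Turning and Flapping

A controller is *causal* if winds that agree up to time $t$ produce flights that agree up to time $t$. It may know the model and measure the wind.

**Proposition 4.** For every compact $\mathcal K\subset\mathcal N$ there is $\kappa>0$ with the following property. Fix $w_0$, a size $0<W\le1$, a position command, and an initial state. Consider a causal controller with admissible rotor speeds that keeps $(V,\Omega)$ in $\mathcal K$ for every gust of size $W$ about $w_0$. Then at least one of the following holds:

(a) some such gust gives $\limsup_{t\to\infty}\|e_x\|\ge\kappa^3W^3$;

(b) for some such gust of bounded duration, $|\Omega_3(t)|>\kappa W$ for all large $t$.

If instead $C_\alpha=0$, some gust gives $\limsup_{t\to\infty}\|e_x\|\ge\kappa^3W^6$, whatever the yaw rate.

*Proof.* See Appendix E.

### F. Rejection without Switching

For almost every inertia matrix, the position alone can be held with slowly changing rotor speeds.

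**Proposition 5.** Suppose that $e_3$ is not an eigenvector of $J$, and let $x_d$ be constant. For each sufficiently small $\nu\ne0$, there is a steady turn at $x_d$ with rate $\nu$ in still air, and there are $W_0,C>0$ with the following property.

For $0<W\le W_0$, let the initial state and rotor speeds be within $W$ of that turn. Then the continuous feedback (14), which measures the state, $\omega$ and $\dot v$, makes $e_x\to0$ exponentially for every Lipschitz wind with $\|v_w\|,\|\dot v_w\|\le W$. Moreover, $\|\dot\omega\|\le CW$, and $R^Te_3,\Omega,\omega$ stay within $CW$ of their steady values.

*Proof.* See Appendix F.

## Appendix

Below, $c$ and $C$ denote positive constants that may change from line to line.

### A. Identities and Rotor Properties

The lateral relative winds are

$$u_j^\perp=U-\Omega_3\hat e_3\ell_j,\qquad U=V^\perp-d_v\,\Omega\times e_3. \tag{7}$$

They coincide if $\Omega_3=0$, and are the vertices of a square otherwise. The drag is monotone:

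$$(D(V)-D(V'))\cdot(V-V')\ge\tfrac12C_d\|V-V'\|^3. \tag{8}$$

*Inflow.* For $\lambda>\max\{0,-\mu_z\}$, the first expression for $C_T$ in (2) has a negative derivative in $\lambda$. The second has a positive derivative and is unbounded. At the left endpoint the first is the larger one. For $\mu_z\ge0$ this follows from $\mu_z<2\theta_0/3$, and for $\mu_z<0$ it follows from $2|\mu_z|\mu_x<k\theta_0/3$.

The root is therefore unique and simple, it is analytic in $(\mu_x^2,\mu_z)$, and $T_j>0$. When $\mu_z=0$, this holds for all $\mu_x\ge0$.

*Monotonicity.* Put $\Lambda=\lambda+\mu_z$. Multiply (2) by $(r_p\omega_j)^2$, and regard both expressions as functions of the tip speed $r_p\omega_j$ and the induced velocity $\lambda r_p\omega_j$. The second depends only on the induced velocity, and increases with it. The first decreases with the induced velocity, and its derivative in the tip speed is $kr_p\omega_j(2\theta_0/3-\Lambda/2)$. This is positive, since $C_T>0$ gives $\Lambda<11\theta_0/12$. Hence $\partial T_j/\partial\omega_j>0$.

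**Lemma 1.** In $\mathcal N$, if $u_j\ne0$, no arc of the curve $\Gamma_j:\omega_j\mapsto(T_j,Q_j)$ lies on a line.

*Proof.* Otherwise, with $\varepsilon=1/(r_p\omega_j)$, we have $b_1C_T+b_2C_Q=b_3\varepsilon^2$ on an interval, where $(b_1,b_2)\neq0$. The inequalities defining $\mathcal N$ persist as $\varepsilon$ decreases. By analyticity, the identity extends to $\varepsilon=0$.

Suppose that $e_3\cdot u_j\ne0$. The terms of order zero and one in $\varepsilon$ force $C_Q/C_T$ to have zero derivative in $\mu_z$ at $\mu_x=\mu_z=0$. There, (2) gives $\Lambda'=2\Lambda/(4\Lambda+k/2)>0$ and $C_T'=-k\Lambda'/2<0$. Thus $C_Q/C_T=\Lambda+k_0/C_T$ has a positive derivative, a contradiction.

Suppose that $e_3\cdot u_j=0$. The identity then extends to all $\varepsilon\geq0$. As $\mu_x\to\infty$, (2) gives first $\lambda=O(\mu_x)$, then $C_T\asymp\mu_x^2$, and then $\lambda\asymp\mu_x$. So $C_Q\asymp\mu_x^3$, which forces $b_2=0$. Setting $\varepsilon=0$ gives $b_1=0$, a contradiction. ∎

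**Lemma 2.** In $\mathcal N$, if $\Omega_3\ne0$, any three of the $d_j$ are linearly independent.

*Proof.* Otherwise they are orthogonal to a nonzero vector $n+be_3$, with $n$ lateral. Since $\cos\alpha>0$, we have $n\ne0$, and we take $\|n\|=1$. The three points $u=u_j^\perp$ then satisfy

$$n\cdot u=b\,\phi(\|u\|),\qquad \phi(\|u\|)=\|u\|\cot\alpha,$$

and $|b|\le\tan\alpha<1$. For $\alpha\le\pi/4$, we have $|\phi'|=\alpha/\sin^2\alpha-\cot\alpha\le\pi/2-1<1/\sqrt2$. Hence any two of the points satisfy $|n\cdot(u-u')|<\|u-u'\|/\sqrt2$. This cannot hold for two perpendicular chords, but any three vertices of a square form a right angle. ∎

### B. Proof of Proposition 1

By (1), the accelerations are an invertible affine function of $(F,M)$. By (4), $(F,M)$ is an affine function of the four pairs $(T_j,Q_j)$. Therefore $\mathcal A$ is an affine image of $\prod_j\operatorname{conv}\Gamma_j$.

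If $\Omega_3=0$, all $d_j$ coincide. Then $F$ lies on a line, and the dimension is at most four.

If $\Omega_3\ne0$, at least three rotors have $u_j\ne0$ by (7). Their sets $\operatorname{conv}\Gamma_j$ have interior points by Lemma 1. The matrix of their directions has least singular value $\sigma\in(0,1]$ by Lemma 2.

To change $(F,M)$ by a vector of length $\eta$, first solve for the three changes in $T_j$ that give the force. They are at most $\eta/\sigma$. Then solve for the three changes in $Q_j$ that give the remaining moment. They are at most $C\eta/\sigma^2$. We conclude:

> (∗) Choose a point of each $\operatorname{conv}\Gamma_j$. If three of them are at distance at least $\eta_0$ from the boundaries, then $\mathcal A$ contains a ball of radius $c\eta_0\sigma^2$ about the resulting acceleration.

This proves the proposition. ∎

We also need explicit interior points. An *averaged rotor* replaces $(T_j,Q_j)(\omega_j)$ by its mean over $[\omega_j-\epsilon,\omega_j+\epsilon]\subset[\omega_-,\omega_+]$. The mean is smooth in $(\omega_j,u_j,\epsilon)$, and reduces to the original pair at $\epsilon=0$. For $\epsilon>0$ and $u_j\ne0$ it is interior to $\operatorname{conv}\Gamma_j$, because a supporting line through it would contain an arc. Its distance from the boundary is continuous in these variables.

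### C. Proof of Proposition 2

Let $f_\omega(t)$ be the acceleration produced by $\omega$ at the commanded state in the nominal wind, minus $a_d(t)$. Differentiating the errors gives

$$\dot s=f_{\omega}(t)+O(E+W),\qquad \|\dot s\|\le B,$$

for a constant $B$, as long as $E+W$ is small. The functions $f_\omega$ are uniformly continuous in $t$ and Lipschitz in $\omega$. Suppose for now that, throughout each cycle,

$$\|\dot s-f_\omega(t_n)\|\le\delta/8 . \tag{9}$$

Write $s_n=s(t_n)$. By the margin and the bound on the mesh, some grid point has $s_n\cdot f_\omega(t_n)\le-\frac78\delta\|s_n\|$. Each recorded quotient is within $\delta/8$ of the corresponding $f_\omega(t_n)$. The selected point therefore has $s_n\cdot f_\omega(t_n)\le-\frac58\delta\|s_n\|$, and $s_n\cdot\dot s\le-\frac12\delta\|s_n\|$ in the second stage. Since $\beta\le c\delta$,

$$s_n\cdot(s_{n+1}-s_n)\le-\tfrac14\delta\tau_n\|s_n\|,$$

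$$\|s_{n+1}\|^2\le\|s_n\|^2-\tfrac12\delta\tau_n\|s_n\|+B^2\tau_n^2 .$$

If $\|s_n\|\ge4B^2\tau_n/\delta$, this gives $\|s_{n+1}\|\le\|s_n\|-\delta\tau_n/8$. Otherwise, $\|s_{n+1}\|\le(4B^2/\delta+B)\tau_n$.

Put $b=\max\{\|s_0\|,\,3(4B^2/\delta+B)\tau_0\}$, which is at most $\delta/8$ for small $c$ and $\tau_0$. In both cases, $\|s_n\|\le be^{-t_n}$ implies $\|s_{n+1}\|\le be^{-t_{n+1}}$. Hence $\|s(t)\|\le Cbe^{-t}$.

Near $R=R_d$, the norms $\|e_R\|$ and $\|R-R_d\|$ are comparable. With $s=(s^{(1)},s^{(2)})$,

$$\dot e_x=-e_x+s^{(1)},\qquad \dot e_R=\big(I+O(\|e_R\|)\big)\big(-e_R+s^{(2)}\big).$$

These equations give (5). For small $c$ and $\tau_0$, (5) in turn implies (9) with strict inequality. By continuation, both hold for all time, since $t_n\to\infty$. ∎

### D. Proof of Proposition 3

**(i)** Use averaged rotors, and keep the given $x(t)$ and $\omega_4(t)$. By Lemma 2 and $\partial T_j/\partial\omega_j>0$, the translational equation in (1) can be solved for $\omega_1,\omega_2,\omega_3$ near the given flight. The solution is continuous in $t$ and $C^1$ in $(R,\Omega,\epsilon)$.

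Substitution into the rotational equations gives an ordinary differential equation, which the given attitude solves at $\epsilon=0$. For small $\epsilon>0$, its solution $R_d$ with the same initial data exists on $[0,T]$ and is arbitrarily close. By (∗) and compactness, $(x,R_d)$ has a positive margin.

**(ii)** Put $\gamma=\bar R^Te_3$. The command has $V=0$ and $\Omega=\nu\gamma$. It is a flight of the averaged rotors if

$$mg\gamma+F=0,\qquad M=\nu^2\gamma\times J\gamma . \tag{10}$$

At $\nu=\epsilon=0$, hovering solves (10), and $F^\perp$ vanishes for all $\omega$. The Jacobian in $(\gamma^\perp,\omega)$ is therefore invertible, and (10) is solvable for all small $\nu$ and $\epsilon$. For $\nu\ne0$ and $\epsilon>0$, (∗) gives a positive margin. It is constant in time, by invariance under rotations about the vertical.

If $e_3$ is an eigenvector of $J$, take $\gamma=e_3$, $\omega_1=\omega_3$ and $\omega_2=\omega_4$. The lateral equations hold by symmetry. The remaining equations $N=mg$ and $M_3=0$ are solved for $\omega_1,\omega_2$ in the same way.

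**(iii) Construction.** When $\Omega=0$, both the original and the averaged rotors give

$$F=N\big(h(V^\perp)-e_3\big),\qquad h(u)=\tan\alpha\,u/\|u\|.$$

Let $G=mgR^Te_3+D$. At rest, once the axial force is balanced, the remaining lateral force is $G^\perp+G_3h(V^\perp)$. It vanishes at $R_\psi$.

Replace $R_\psi$ by $R_\psi\exp\hat\xi$, with $\xi$ lateral, and put $\vartheta=\xi\times e_3$. To first order, the body components $a$ of a fixed inertial vector change by $-a_3\vartheta+(\vartheta\cdot a)e_3$. The lateral force therefore changes by $-S(\psi)\vartheta$, where

$$S=N\big(I+hh^T+V_3h'\big).$$

The Jacobian $h'$ is symmetric, with eigenvalues in $[C_\alpha,2C_\alpha]$. Since $C_\alpha V_3>-1/2$, $S$ is positive-definite.

Fix $\epsilon>0$ small enough that the averaged rotors also have regular equilibria at every $R_\psi$. Consider the command

$$R_d(t)=R_\psi\exp\hat\xi(\psi),\qquad \psi=\nu t.$$

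Choose the averaged rotor speeds to supply exactly the $N$ and $M$ that this command requires. The unbalanced lateral force is a smooth function of $(\psi,\xi,\xi',\xi'',\nu)$, since $V\ne0$. It has the form

$$-S(\psi)(\xi\times e_3)+\mathcal R_0(\psi,\xi)+\nu\,\mathcal R_1(\psi,\xi,\xi',\xi'',\nu),\qquad \mathcal R_0=O(\|\xi\|^2).$$

Substitute $\xi=\nu\xi_1+\nu^2\xi_2$. The coefficient of $\nu$ is $-S(\xi_1\times e_3)$ plus a known function of $\psi$. The coefficient of $\nu^2$ is $-S(\xi_2\times e_3)$ plus a function of $\psi$, $\xi_1$ and its derivatives. Setting both to zero defines smooth periodic $\xi_1,\xi_2$. Then (6) holds, and the unbalanced force is $O(\nu^3)$.

Along this command, $\|u_j\|=\|w_0\|+O(\nu)$. The averaged pairs therefore stay at a distance $\eta_0>0$ from the boundaries, with $\eta_0$ independent of $\nu$.

Also, $\Omega_3=\nu+O(\nu^2)$. By (7), $(d_1-d_2)/\nu$ and $(d_3-d_2)/\nu$ approach independent tangent vectors of the sphere at $d_2$, uniformly in $\psi$. Thus $\sigma\ge c|\nu|$. By (∗), the margin is at least $c\nu^2-C|\nu|^3$.

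**(iii) Sharpness.** Let $n_0$ be a unit vector orthogonal to $R_0e_3$ and $w_0$. Put $n=R_{\nu t}^Tn_0$ and $\bar d=d((R_{\nu t}^Tw_0)^\perp)$, so that $n\cdot\bar d=0$. By (6) and (7), the directions at the commanded state in the wind $w_0$ are

$$d_j=\bar d+y_0+Y\ell_j+O(\nu^2),$$

where the vector $y_0$ and the matrix $Y$ are $O(\nu)$ and Lipschitz in time.

The vectors $\bar d$, $e_1\times\bar d$ and $e_2\times\bar d$ form a basis. So there is $b=O(\nu)$ with $b\cdot\bar d=0$ and $b\cdot(\ell\times\bar d)=-n\cdot Y\ell$ for all lateral $\ell$. Put

$$a=n-\big(n\cdot y_0+d_v\,b\cdot(e_3\times\bar d)\big)\bar d.$$

Then, for every $j$,

$$a\cdot d_j+b\cdot(r_j\times d_j)=O(\nu^2),\qquad b\cdot d_j=O(\nu^2). \tag{11}$$

Suppose that there are flights with $E\to0$ in both winds $w_0\pm Wn_0$, where $W=c_2\nu^2$. Let $\Phi_\pm$ be the value of $a\cdot(F+D)+b\cdot M$ along them. Both states approach the same command. By (1) and integration by parts,

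$$\int_t^{t+1}(\Phi_+-\Phi_-)\to0\qquad\text{as }t\to\infty .$$

On the other hand, the change of wind moves each $d_j$ by $\pm WC_\alpha(\sin\alpha/\alpha)\,n+O(|\nu|W+W^2)$. The thrusts are bounded below by a positive constant, and the thrusts and torques are bounded above. Using (8) and (11),

$$\Phi_+-\Phi_-\ge cW-C\nu^2-C(|\nu|W+W^2)-o(1),$$

with $c,C$ independent of $c_2$. For $c_2>2C/c$ and small $\nu$, the right side has a positive limit. This is a contradiction. ∎

### E. Proof of Proposition 4

Suppose that the wind has been chosen up to a time $t_*$ at which $|\Omega_3|\le\kappa W$. Let $V_*,U_*$ be the values of $V,U$ for the state at $t_*$ and the wind $w_0$. Choose a lateral unit vector $n$ orthogonal to $U_*$. Consider the two pulses

$$v_w=w_0\pm WR(t_*)n\qquad\text{on }(t_*,\,t_*+\kappa W].$$

By causality, the two flights have the same state at $t_*$. The derivatives of $v,R,\Omega$ are bounded on $\mathcal K$. During the pulses, therefore, $V=V_*\pm Wn+O(\kappa W)$, and (7) gives $n\cdot u_j=\pm W+O(\kappa W)$.

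The thrusts are bounded below on $\mathcal K$, so $\pm n\cdot F_\pm\ge cW$ for small $\kappa$. By (8), $n\cdot(D_+-D_-)\ge-C\kappa W$. Thus

$$R(t_*)n\cdot(\dot v_+-\dot v_-)\ge cW .$$

At the end of the pulses, the positions differ by at least $c\kappa^2W^3/2$. For small $\kappa$, one of the two flights has $\|e_x\|\ge\kappa^3W^3$.

Now start with the wind $w_0$. If (b) fails, there is a time with $|\Omega_3|\le\kappa W$. Insert the pulse that causes the error, return to $w_0$, wait at least one unit of time, and repeat. Since (b) fails, this never stops. By causality, the limiting wind causes all of these errors, which proves (a).

If $C_\alpha=0$, then $n\cdot F=0$ for every lateral $n$ and every yaw rate. Use pulses of length $\kappa W^2$. By (8), $n\cdot(D_+-D_-)\ge2C_dW^2-C\kappa W^2$. The positions then differ by at least $c\kappa^2W^6$, and the pulse can be repeated at any time. ∎

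### F. Proof of Proposition 5

*Expansion of the lateral force.* Near hovering, $(N,M)$ can replace $\omega$ as the input. Let $V=0$, and put $y=\Omega\times e_3$ and $L=\sum_jT_j\ell_j$, so that $U=-d_vy$. Let $O_i$ denote a smooth remainder of order $i$ in $(N-mg,M,\Omega)$. From (4) and (7),

$$F^\perp=C_\alpha(NU-\Omega_3\hat e_3L)+O_3,\qquad M^\perp=\hat e_3L-k_h\hat e_3U+O_2,$$

where $k_h=C_\alpha(4K_h-mgd_v)$. The reaction torques contribute only to $O_2$, because $\sum_j(-1)^j=0$ and $\sum_j(-1)^j\ell_j=0$. Eliminating $L$ gives

$$F^\perp=C_\alpha NU-C_\alpha\Omega_3\big(M^\perp+k_h\hat e_3U\big)+O_3 . \tag{12}$$

The steady turn is the solution of (10) with $\epsilon=0$. By (12), it has $\gamma^\perp=O(\nu^3)$.

*Internal dynamics.* Let $\gamma=R^Te_3$, so that $\dot\gamma=\gamma\times\Omega$. Linearize about the turn with $v=v_w=0$, and mark variations by a tilde, writing $\tilde\gamma$ for that of $\gamma^\perp$. The constraint $\dot v=0$ imposes three equations on the four inputs.

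The matrix $\partial F/\partial\omega$ has rank three, by Lemma 2 and $\partial T_j/\partial\omega_j>0$. Let $l$ span its kernel. What remains is a linear system with state $\chi=(\tilde\gamma,\tilde\Omega)\in\mathbb R^5$ and scalar input $l\cdot\tilde\omega$. We show that it is stabilizable.

Replace $d/dt$ by $p$. By the Hautus test, it suffices that the five state equations and the three constraints have full row rank whenever $\operatorname{Re}p\ge0$. Euler's equation gives $\tilde M=(pJ+O(\nu))\tilde\Omega$, and the axial constraint gives $\tilde N=O(\nu^3)\tilde\gamma$. The kinematics gives

$$\tilde y=-(p+\nu\hat e_3)\tilde\gamma+O(\nu^2)\big((1+|p|)\|\tilde\gamma\|+|\tilde\Omega_3|\big).$$

Let $J_\perp$ be the lateral block of $J$, and let $q=(Je_3)^\perp\ne0$. After these eliminations, (12) turns the lateral constraint into $A(p)\tilde\gamma+B(p)\tilde\Omega_3=0$, where

$$\begin{aligned}A(p)&=mg(1+C_\alpha d_vp)I+C_\alpha\nu\big[p^2J_\perp+d_v(mg-k_hp)I\big]\hat e_3+O(\nu^2)(1+|p|^2),\\ B(p)&=-C_\alpha\nu p\,q+O(\nu^2)(1+|p|).\end{aligned} \tag{13}$$

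We must show that $[A\ \ B]$ has rank two.

Suppose instead that, along a sequence $\nu\to0$, there are $p$ and $\zeta\neq0$ with $\zeta^T[A(p)\ \ B(p)]=0$. The values $p$ stay away from zero, because $A$ is close to $mgI$ there. Put $n_1=q/\|q\|$ and $n_2=\hat e_3n_1$. The equation $\zeta^TB=0$ gives $\zeta=n_2+O(\nu)n_1$, after scaling.

The equation $\zeta^TAn_2=0$ now gives

$$1+C_\alpha d_vp=O(\nu)(1+|p|^2).$$

Using this in $\zeta^TAn_1=0$, with $J_n=n_2^TJn_2>0$, gives

$$P(p):=J_np^2+d_v(mg-k_hp)=O(\nu)(1+|p|^2).$$

The last estimate shows that $p$ is bounded. A limit point therefore satisfies $C_\alpha d_vp=-1$ and $P(p)=0$. But the first equation makes $p$ real and nonzero, and gives

$$P(p)=J_np^2+4K_h>0 .$$

This contradiction proves stabilizability for all small $\nu\ne0$. Fix such a $\nu$, and a stabilizing law $l\cdot\tilde\omega=K\chi$.

*Feedback.* Now let $z=(R^Te_x,R^Tv,\chi)$ and $X=(z,\tilde\omega)$ denote the actual deviations from the turn. Define

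$$\varsigma=\big(R^T(\dot v+2v+e_x),\ \ l\cdot\tilde\omega-K\chi\big)\in\mathbb R^4 .$$

By (1), $\varsigma$ is a $C^1$ function of $X$ and $R^Tv_w$. The matrix $H=\partial\varsigma/\partial\omega$ at the turn is invertible. The feedback is

$$\dot\omega=-k_sW\,\frac{H^{-1}\varsigma}{\max\{\|\varsigma\|,\,We^{-t}\}} . \tag{14}$$

On $\varsigma=0$ in still air, the linearized dynamics of $z$ is block triangular. One block is $\ddot e_x+2\dot e_x+e_x=0$ written in a rotating frame, and the other is the stabilized system above. Its matrix $A_0$ is therefore Hurwitz. Solving for $\tilde\omega$ in terms of $z$, $\varsigma$ and the wind gives

$$\dot z=A_0z+o(\|z\|)+O(\|\varsigma\|+W),\qquad \dot\varsigma=(H+o(1))\dot\omega+O(\|X\|+W).$$

Initially, $\|\varsigma\|<C_0W$ for a constant $C_0>1$. While this persists, and if $W$ is small, the first equation gives $\|X\|\le C_1W$, with $C_1$ independent of $k_s$. By the second, we can choose $k_s$ so that $\frac{d}{dt}\|\varsigma\|\le-2W$ whenever $\|\varsigma\|\ge We^{-t}$.

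Both bounds therefore persist, and $\|\varsigma\|\le We^{-t}$ after a finite time. Hence $\ddot e_x+2\dot e_x+e_x=O(e^{-t})$, and $e_x\to0$ exponentially. The bound on $\dot\omega$ follows from (14). ∎
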